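\documentclass[10pt]{article}
\usepackage[margin=1.35in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tangent Planes, Subdeterminants, and\\ Concave Integer Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Pia proved that a separable concave quadratic function with a fixed number of nonlinear variables can be approximately minimized over the integer points of a polyhedron by solving polynomially many integer linear programs. The polynomial is in the dimension, the reciprocal of the accuracy, and the largest subdeterminant of the constraint matrix. We give a short proof of this theorem, with a smaller count. Our algorithm has no recursion and never changes the feasible region: it minimizes the tangent planes of the objective at the points of one grid. The analysis rests on one inequality, which bounds the width of each nonlinear variable in terms of the range of the objective. The same proof gives Del Pia's dimension-free bound for totally unimodular matrices.
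\end{abstract}

\emph{Key words:} integer quadratic programming, concave minimization, approximation algorithm, tangent planes, subdeterminants, total unimodularity

\section{Introduction}

The subject of this paper is the problem
\begin{equation}
\label{IQP}
\tag{$\mathcal{IQP}$}
\begin{aligned}
\min \quad & f(x) := h^\top x - \sum_{i=1}^k q_i x_i^2 \\
\text{s.t.} \quad & x \in S := \{x \in \Z^n : Wx \le w\},
\end{aligned}
\end{equation}
where $W \in \Z^{m \times n}$, $w \in \Z^m$, $h \in \Z^n$, $k \le n$, and $q_1,\dots,q_k$ are positive integers. We write $\Delta$ for the maximum of $|\det B|$ over the square submatrices $B$ of $W$. We assume $k \ge 1$, since for $k=0$ the problem is a single integer linear program (ILP). We also exclude the trivial case $W=0$, so that $\Delta \ge 1$.

Suppose that \eqref{IQP} has an optimal solution $x^*$, and let
\[
R := \sup_{x \in S} f(x) - f(x^*) \in [0,\infty]
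\]
be the \emph{range} of the objective. A point $x^\diamond \in S$ is an \emph{$\epsilon$-approximate solution} if
\[
f(x^\diamond) - f(x^*) \le \epsilon R.
\]
On an infeasible or unbounded instance, an algorithm must instead report which of the two cases occurs. As in \cite{DP19}, the algorithm may use the value of $\Delta$.

The main theorem of Del Pia \cite[Theorem~1]{DP19} states that, for $\epsilon \in (0,1]$, an $\epsilon$-approximate solution can be found by solving at most
\begin{equation}
\label{eq:old}
\left(3 + \left\lceil \sqrt{k\left((2n\Delta)^2 + 1/\epsilon\right)} \right\rceil\right)^k
\end{equation}
ILPs. These must have integral data of size polynomial in that of \eqref{IQP}, at most $n$ variables, at most $m$ inequalities besides variable bounds, and no subdeterminant larger than $\Delta$ in absolute value. We give a simpler proof of this result, in the following slightly stronger form.

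\begin{theorem}
\label{th:main}
Let $\epsilon \in (0,1]$. An $\epsilon$-approximate solution to \eqref{IQP} can be found by solving at most
\[
2k + \left\lceil \sqrt{(n\Delta)^2 + k/\epsilon} \right\rceil^k
\]
ILPs of the form $\min\{c^\top x : Wx \le w, \ x \in \Z^n\}$, where each $c$ is an integer vector of size polynomial in the size of \eqref{IQP}.
\end{theorem}

These ILPs keep the constraints of \eqref{IQP}, so they meet all the requirements above. Their number is at most \eqref{eq:old}, because $2k+g^k \le (2+g)^k$ for $g \ge 1$ and $(n\Delta)^2 \le k(2n\Delta)^2$. Thus Theorem~\ref{th:main} contains Del Pia's theorem. It also gives his corollary, based on \cite{AWZ17}, that the problem can be approximated in polynomial time when $\Delta \le 2$ and $k$ is fixed.

\subsection{The totally unimodular case}

When $W$ is totally unimodular (TU), that is, $\Delta=1$, Del Pia \cite[Theorem~2]{DP19} shows that $(3+\lceil\sqrt{k(1+1/\epsilon)}\,\rceil)^k$ linear programs (LPs) suffice. Changing one lemma in our proof recovers this result too.

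\begin{theorem}
\label{th:TU}
Let $\epsilon \in (0,1]$ and let $W$ be TU. An $\epsilon$-approximate solution to \eqref{IQP} can be found by solving at most
\[
2k + \left\lceil \sqrt{1 + k/\epsilon} \right\rceil^k
\]
LPs of the form $\min\{c^\top x : Wx \le w\}$, where each $c$ is an integer vector of size polynomial in the size of \eqref{IQP}.
\end{theorem}

\section{Related problems and techniques}

\subsection{Related problems}

Vavasis \cite{Vav92} gave an approximation algorithm, in the above sense, for continuous concave quadratic programming with a fixed number of nonlinear variables. Del Pia extended it to a fixed number of integer variables \cite{DP18}, and recently to indefinite objectives with a fixed number of negative eigenvalues \cite{DP26}. For polytopes in fixed dimension, Ari and Hildebrand \cite{AH26} solve integer quadratic programs exactly, and Hildebrand \cite{Hil26} gives a short proof of an approximation scheme for polynomial objectives. All these results fix the number of integer variables, which Theorem~\ref{th:main} does not. Del Pia and Ma \cite{DM20} study \eqref{IQP} in variable dimension, but their results concern proximity to the continuous relaxation. We know of no earlier proof of the bound \eqref{eq:old} other than the original one.

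\subsection{Proof techniques}

Let $[l_i,u_i]$ be the smallest interval containing the values of $x_i$ on $S$. Following Vavasis, the algorithm of \cite{DP19} cuts the product of these intervals into boxes and minimizes an affine underestimator on each box. The error is compared with a lower bound on $R$, which amounts to
\begin{equation}
\label{eq:coupled}
R \ge \frac14 \max_{i \le k} q_i(u_i-l_i)^2 - (n\Delta)^2 \sum_{j=1}^k q_j .
\end{equation}
A single variable with a short interval and a large coefficient can make this bound useless. The algorithm therefore branches on such variables, recomputes the intervals, and recurses.

We replace \eqref{eq:coupled} with the inequalities
\[
R \ge \frac14 \, q_i\left((u_i-l_i)^2 - (n\Delta)^2\right), \qquad i=1,\dots,k,
\]
in which the variables do not interact. One grid then serves all variables. This removes the recursion, the inductive count of the ILPs, and the transfer of the guarantee from subproblems to the original problem. We also use tangent planes in place of underestimators. This removes the box constraints and the separate ILP that tests boundedness. The underestimation lemma, which \cite{DP19} applies once for the error and once for the range, is not needed at all.

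The individual tools are known. Approximating a concave function by the lower envelope of its tangents is classical; see Magnanti and Stratila \cite{MS12}. Goyal and Ravi \cite{GR13} and Iyer and Bilmes \cite{IB19} minimize a grid of linear objectives over an unchanged feasible set, and obtain multiplicative guarantees for certain nonnegative monotone objectives. Bounding $R$ by means of two points that are extreme in one coordinate is Vavasis' idea \cite{Vav92}.

Lemma~\ref{lem:split} below is proved by the cone rounding argument of Cook, Gerards, Schrijver, and Tardos \cite{CGST86}. Del Pia \cite[Claim~2]{DP19} already uses that argument to find two feasible points placed symmetrically near a midpoint. We also make the rounding respect the sign of every coordinate, as is done in the proximity theorems for separable convex objectives \cite{GS90,HS90}. Our main observation is that this sign condition decouples the variables in the bound on $R$.

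\section{Approximation algorithm}
\label{sec:alg}

This section proves Theorem~\ref{th:main}. It relies only on basic polyhedral theory and, for the encoding size, on one textbook bound.

\subsection{Description of the algorithm}

\paragraph{Step 1. Bounds.}
As in \cite{DP18,DP19}, compute
\[
l_i := \min\{x_i : x \in S\}, \qquad u_i := \max\{x_i : x \in S\}, \qquad i=1,\dots,k.
\]
If one of these ILPs is infeasible or unbounded, report the same for \eqref{IQP} and stop.

\paragraph{Step 2. Tangent planes.}
Set
\[
g := \left\lceil \sqrt{(n\Delta)^2 + k/\epsilon} \right\rceil,
\qquad
\delta_i := \left\lfloor \frac{u_i-l_i}{g} \right\rfloor, \quad i=1,\dots,k.
\]
Starting at $l_i$, cut the integers into consecutive blocks of the form $\{p,p+1,\dots,p+\delta_i\}$, and stop with the block that contains $u_i$. Let $Y_i$ be the set of the midpoints $p+\delta_i/2$ of these blocks. For each $y \in Y := Y_1 \times \dots \times Y_k$, solve
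\begin{equation}
\label{eq:ILP}
\min\Big\{ h^\top x - \sum_{i=1}^k 2 q_i y_i x_i \ : \ x \in S \Big\}.
\end{equation}
If one of these ILPs is unbounded, report that \eqref{IQP} is unbounded. Otherwise, among the optimal solutions $x^y$ found, return a point $x^\diamond$ with the smallest value of $f$.

\subsection{Operation count}

Since $g(\delta_i+1) > u_i-l_i$, at most $g$ blocks are needed to cover $l_i,\dots,u_i$. Hence the algorithm solves at most $2k+g^k$ ILPs, all over $S$. Each $2y_i$ is an integer with $2l_i \le 2y_i \le 2u_i+(u_i-l_i)$. A finite optimal value of an ILP, such as $l_i$ or $u_i$, has size polynomial in the size of that ILP \cite[Section~17.1]{Sch86}. So all objective vectors are integral, and their size is polynomial in that of \eqref{IQP}, independently of $\epsilon$.

\subsection{Correctness of the algorithm}

Up to an additive constant, the objective of \eqref{eq:ILP} is the tangent plane
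\[
f_y(x) := f(x) + \sum_{i=1}^k q_i (x_i-y_i)^2 .
\]

\subsubsection{Feasibility and boundedness}

Step~1 reports infeasibility exactly when $S=\emptyset$. If some $x_i$ with $i \le k$ is unbounded on $S$, then there is an integer vector $v$ with $Wv \le 0$ and $v_i \ne 0$. For $a \in S$, the points $a+v,a+2v,\dots$ lie in $S$, and $f$ tends to $-\infty$ along them because $\sum_{j \le k} q_jv_j^2>0$.

If Step~2 is reached, then $x_1,\dots,x_k$ are bounded on $S$, and so is $f_y-f$. Hence each ILP \eqref{eq:ILP} is unbounded if and only if \eqref{IQP} is. All reports are therefore correct. In the remaining case $f$ is integer-valued and bounded below on $S$, so it has a minimizer $x^*$.

\subsubsection{An upper bound on the error}

Let $y_i$ be the midpoint of the block that contains $x_i^*$, so that $|x_i^*-y_i| \le \delta_i/2$. Since $f \le f_y$ and $x^y$ minimizes $f_y$ on $S$,
\begin{equation}
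\label{eq:error}
f(x^\diamond) \le f(x^y) \le f_y(x^y) \le f_y(x^*) \le f(x^*) + \frac14 \sum_{i=1}^k q_i \delta_i^2 .
\end{equation}

\subsubsection{A lower bound on the range}

We first split the difference of two feasible points into two nearly equal feasible steps.

\begin{lemma}
\label{lem:split}
For all $a,b \in S$ we can write $b-a=s+t$, where $a+s \in S$, $a+t \in S$, and
\[
s_j t_j \ge 0, \qquad |s_j-t_j| \le n\Delta \qquad \text{for } j=1,\dots,n.
\]
\end{lemma}

\begin{proof}
Let $d:=b-a$. Let $A$ consist of the rows of $W$ and of the $n \times n$ identity matrix, each multiplied by $\pm1$ so that $Ad \ge 0$. Then $A$ has rank $n$, and its subdeterminants are at most $\Delta$ in absolute value. The cone $C:=\{x : Ax \ge 0\}$ is thus pointed, and each of its extreme rays lies in the kernel of $n-1$ linearly independent rows of $A$. By Cramer's rule, each extreme ray is generated by an integer vector $v$ with $\|v\|_\infty \le \Delta$. By Carath\'eodory's theorem, $d=\sum_r \alpha_r v^r$ for at most $n$ such vectors $v^r$ and scalars $\alpha_r \ge 0$.

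Let $\beta_r$ be an integer nearest to $\alpha_r/2$. Then $|2\beta_r-\alpha_r| \le 1$. Also $0 \le \beta_r \le \alpha_r$, because $\beta_r$ is at least as close to $\alpha_r/2$ as $0$ is. Hence
\[
s := \sum_r \beta_r v^r \qquad \text{and} \qquad t := d-s = \sum_r (\alpha_r-\beta_r) v^r
\]
are integer vectors in $C$, and $\|s-t\|_\infty = \|\sum_r (2\beta_r-\alpha_r)v^r\|_\infty \le n\Delta$.

Since $As \ge 0$ and $At \ge 0$, we have $(\rho s)(\rho t) \ge 0$ for every row $\rho$ of the identity matrix or of $W$. For the identity matrix this says $s_jt_j \ge 0$. For $W$ it says that $\rho(a+s)$ and $\rho(a+t)$ lie between $\rho a$ and $\rho(a+s+t)=\rho b$. So $a+s$ and $a+t$ satisfy $Wx \le w$.
\end{proof}

\begin{lemma}
\label{lem:range}
For $i=1,\dots,k$ we have $4R \ge q_i\left((u_i-l_i)^2-(n\Delta)^2\right)$.
\end{lemma}

\begin{proof}
Choose $a,b \in S$ with $a_i=l_i$ and $b_i=u_i$, and take $s,t$ from Lemma~\ref{lem:split}. Two values of $f$ on $S$ differ by at most $R$. Expanding $f$, with $b=a+s+t$, we get
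\[
2R \ge f(a+s)-f(a)+f(a+t)-f(b) = 2\sum_{j=1}^k q_j s_j t_j \ge 2 q_i s_i t_i .
\]
Finally, $4s_it_i=(s_i+t_i)^2-(s_i-t_i)^2 \ge (u_i-l_i)^2-(n\Delta)^2$.
\end{proof}

It remains to compare the two bounds. If $\delta_i \ge 1$, then Lemma~\ref{lem:range}, the inequality $u_i-l_i \ge g\delta_i$, and the choice of $g$ give
\[
4R \ge q_i\left(g^2\delta_i^2-(n\Delta)^2\right) \ge q_i\delta_i^2\left(g^2-(n\Delta)^2\right) \ge q_i\delta_i^2 \, \frac{k}{\epsilon}.
\]
Thus $q_i\delta_i^2/4 \le \epsilon R/k$, and this also holds when $\delta_i=0$. Summing over $i$ and using \eqref{eq:error}, we obtain $f(x^\diamond)-f(x^*) \le \epsilon R$. Theorem~\ref{th:main} is proved. \qed

\section{The totally unimodular case}

The number $n\Delta$ enters Section~\ref{sec:alg} only through Lemma~\ref{lem:split} and the matching choice of $g$. To prove Theorem~\ref{th:TU} we improve that lemma. We use the theorem of Hoffman and Kruskal \cite{HK56}: a system of inequalities with a TU matrix and an integer right-hand side defines an integral polyhedron.

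\begin{lemma}
\label{lem:TU}
If $W$ is TU, then Lemma~\ref{lem:split} holds with $1$ in place of $n\Delta$.
\end{lemma}

\begin{proof}
Define $d$ and $A$ as before; now $A$ is TU. The polytope
\[
\{x \in \R^n : 0 \le Ax \le Ad, \ \lfloor d/2 \rfloor \le x \le \lceil d/2 \rceil\}
\]
contains $d/2$ and is integral, so it contains an integer point $s$. With $t:=d-s$ we have $\|s-t\|_\infty \le 1$, $As \ge 0$, and $At \ge 0$. The last paragraph of the proof of Lemma~\ref{lem:split} applies unchanged.
\end{proof}

Now run the algorithm with $g:=\lceil\sqrt{1+k/\epsilon}\,\rceil$. By Lemma~\ref{lem:TU}, the analysis of Section~\ref{sec:alg} holds with $1$ in place of $n\Delta$. The polyhedron $\{x : Wx \le w\}$ is integral, so each ILP is infeasible or unbounded exactly when its LP relaxation is. Otherwise a basic optimal solution of the relaxation is integral and solves the ILP. This proves Theorem~\ref{th:TU}. \qed

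\end{document}
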